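\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tA}{\mathtt{A}}
\newcommand{\tE}{\mathtt{E}}
\newcommand{\hh}{\mathtt{h}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title[Convergence in law with many invariant measures]
{Nonlinear SPDE with L\'evy noise and many invariant measures: criteria for convergence in law, and synchronization in one dimension}
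\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60H15, 37L40, 35K92, 35B40}
\keywords{Leray--Lions operator, multiplicative L\'evy noise, non-unique invariant measure, $L^1$-contraction, statistical equilibrium, synchronization.}

\begin{document}

\begin{abstract}
We consider a parabolic Dirichlet problem with a Leray--Lions operator of growth $p>2$, Lipschitz convection, and multiplicative Wiener and jump noise, under the well-posedness assumptions of Kavin and Majee. The noise may be arbitrarily degenerate, and there may be an infinite-dimensional family of ergodic invariant measures. We ask whether the law of every solution converges nevertheless. In one space dimension we show that it does, uniformly in the initial datum. In this case every ergodic invariant measure is the law of a stationary solution that is determined by the past of the noise and attracts all solutions started in the support of the measure. In dimension $d\ge2$ convergence can fail, and we prove it in two situations. In the first, the operator is $p$-uniformly monotone, $d\le4$ and $p<2+\frac1{d-1}$. In the second, $d$ and $p>2$ are arbitrary, the flux derives from a strictly convex function of the gradient, and the noise consists of centred jumps only.
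\end{abstract}

\maketitle

\section{Introduction}
Let $D\subset\R^d$ be a bounded Lipschitz domain. Let $(\beta_n)_{n\ge1}$ be independent Brownian motions and let $N$ be an independent Poisson random measure with intensity $m({\rm d}z)\dd t$ on a mark space $\tE$, whose compensated measure is $\widetilde N$. Our subject is the large-time behaviour of
\begin{equation}\label{eq:main}
\begin{aligned}
{\rm d}u-\Div_x\big(\tA(x,u,\nabla u)+\vec F(u)\big)\dd t&=\sum_{n\ge1}\hh_n(u)\dd\beta_n+\int_{\tE}\eta(x,u;z)\,\widetilde N({\rm d}z,{\rm d}t)\quad\text{in }D,\\
u&=0\quad\text{on }\partial D,\qquad u(0)=v .
\end{aligned}
\end{equation}
The flux $\tA$ has $p$-growth with $p>2$. It is monotone in the gradient, not necessarily strictly, and Lipschitz in $u$; see Section~\ref{sec:frame}. Building on \cite{Majee,VZ1,VZ2}, Kavin and Majee \cite{KM} proved that \eqref{eq:main} is well posed and obtained an invariant measure as a limit point of time averages of the law of $u$. We ask whether the averaging is needed: \emph{does the law of every solution of \eqref{eq:main} converge as $t\to\infty$?}

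For related equations, convergence is usually proved together with uniqueness of the invariant measure. This has been done through monotonicity of the drift \cite{BT1,BT2,GT,Liu}, through $L^1$-estimates \cite{DGT,DZZ,FP}, and through irreducibility properties of the noise \cite{BS,SZ}. Synchronization of order-preserving systems is derived in \cite{FGS} from mixing towards a single invariant measure. For \eqref{eq:main} uniqueness is false. When $p>2$, even the deterministic stationary problem can have several solutions \cite{BGM}, and in Section~\ref{sec:ex} we exhibit a Hilbert cube of ergodic invariant measures.

Less is known when there are several invariant measures. Semilinear equations are treated in \cite{FFRS} under a dissipativity condition relative to a splitting of the state space. For deterministic contraction semigroups, the theory of Dafermos and Slemrod \cite{DS} gives asymptotic almost periodicity; Barbu and R\"ockner \cite{BR} use it to prove convergence of time averages for degenerate Fokker--Planck equations. To obtain a true limit one normally needs a Lyapunov functional or a strict contraction property, as in \cite{CHKO}. Neither is at hand for \eqref{eq:main}.

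\subsection{Aim and outline of the paper}
We establish the following.
\begin{itemize}
\item[i)] If $d=1$, the law of every solution converges, under no hypotheses other than those used in \cite{KM} for well-posedness. Moreover, solutions synchronize inside each ergodic component.
\item[ii)] If $d\ge2$, these hypotheses allow periodic solutions. Convergence holds if $\tA$ is $p$-uniformly monotone, $d\le4$ and $p<2+\frac1{d-1}$.
\item[iii)] Convergence also holds for all $d$ and all $p>2$ if $\tA(x,u,\cdot)$ is the gradient of a strictly convex function, there is no Wiener noise, and the jumps are centred.
\end{itemize}

If convergence fails, the Markov semigroup has an eigenfunction with a non-zero frequency. We show that the statistical equilibrium of Le Jan \cite{LeJan}, a random measure on $L^1$, then has infinitely many symmetries that preserve a given countable family of conserved quantities. For i) we find further conserved quantities, which record where the difference of two solutions carries its mass, and we conclude that the identity is the only symmetry. For ii) we show that a symmetry close to the identity would split such a difference into more pieces than the Sobolev inequality allows. For iii) we switch off the noise, and then exclude periodic solutions by building from them solutions of very short period.

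Three ideas come from elsewhere. Passing to the lattice generated by an orbit goes back to work on nonexpansive maps of finite-dimensional $\ell^1$ spaces \cite{AK,Sch}. Our symmetries are constructed as in Gromov's reconstruction theorem, with Vershik's proof \cite[Chapter~$3\frac12$]{Gromov}. Singular test functions like the one in Lemma~\ref{lem:pieces} are a standard device in elliptic uniqueness theory; see \cite{BGM}.

Section~\ref{sec:frame} contains the hypotheses and the statements. Section~\ref{sec:sym} develops the general tools. Dimension one is treated in Section~\ref{sec:1d} and higher dimensions in Section~\ref{sec:hd}. The examples are in Section~\ref{sec:ex}.

\section{Technical framework and statement of the main results}\label{sec:frame}
All function spaces are over $D$. We write $\|\cdot\|_q$ for the norm of $L^q$, $(\phi,\psi)=\int_D\phi\psi\dd x$ and $p'=p/(p-1)$. The letters $c,C$ denote positive constants that may change from line to line. The set of Borel probability measures on $L^1$ is $\mathcal P(L^1)$, and $\mathcal W$ is the Wasserstein distance of order one for $\|\cdot\|_1$.

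\subsection{Technical assumptions}
The following hypotheses are those of \cite{KM} and are in force throughout. The inequalities are required for a.e.\ $x$ and all values of the other variables.
\begin{itemize}
\item[\bf A.1] $p>2$ and $\tA:D\times\R\times\R^d\to\R^d$ is a Carath\'eodory function. There are $C_1>0$, $C_2,C_3,C_4\ge0$, $K_1\in L^1$ and $0\le K_2,K_3\in L^{p'}$ such that
\begin{gather*}
(\tA(x,\lambda,\xi)-\tA(x,\lambda,\zeta))\cdot(\xi-\zeta)\ge0,\qquad \tA(x,\lambda,\xi)\cdot\xi\ge C_1|\xi|^p-K_1(x),\\
|\tA(x,\lambda,\xi)|\le C_2|\xi|^{p-1}+C_3|\lambda|^{p-1}+K_2(x),\\
|\tA(x,\lambda,\xi)-\tA(x,\lambda',\xi)|\le(C_4|\xi|^{p-1}+K_3(x))|\lambda-\lambda'|.
\end{gather*}
\item[\bf A.2] $\vec F:\R\to\R^d$ is Lipschitz and $\vec F(0)=0$.
\item[\bf A.3] $\sum_n|\hh_n(0)|^2<\infty$ and $\sum_n|\hh_n(\lambda)-\hh_n(\lambda')|^2\le C|\lambda-\lambda'|^2$.
\item[\bf A.4] $\tE=\mathtt O\times(\R\setminus\{0\})$ with $\mathtt O$ a subset of a Euclidean space, and $m$ is the product of a Radon measure and a L\'evy measure. There are $\gamma\in L^2(\tE,m)$ with $0\le\gamma\le1$, and $\lambda^*\in[0,1)$, such that
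\[
|\eta(x,\lambda;z)|\le C\gamma(z)(1+|\lambda|),\qquad|\eta(x,\lambda;z)-\eta(y,\lambda';z)|\le\gamma(z)\big(\lambda^*|\lambda-\lambda'|+C|x-y|\big).
\]
\end{itemize}

\subsection{Notion of convergence and main theorems}
We use \cite[Theorems 2.1--2.3]{KM}: for each $v\in L^2$ there is a path-wise unique adapted process $u(\cdot,v)$ that satisfies \eqref{eq:main} in $W^{-1,p'}$, in integrated form, with
\[
\E\Big[\sup_{t\le T}\|u(t,v)\|_2^2+\int_0^T\|u(t,v)\|_{W_0^{1,p}}^p\dd t\Big]<\infty\qquad(T>0).
\]
By \cite{GK} we may take it c\`adl\`ag in $L^2$. In Subsection~\ref{sub:basic} the solution is extended by continuity to all $v\in L^1$. Let $P_t\phi(v)=\E\,\phi(u(t,v))$, and let $P_t^*$ be the dual action on $\mathcal P(L^1)$. An invariant measure $\mu$ is ergodic if every bounded $\phi$ with $P_t\phi=\phi$ $\mu$-a.e.\ for all $t$ is $\mu$-a.e.\ constant.

\begin{defi}
The semigroup $\{P_t\}$ is \emph{convergent} if for each $\nu\in\mathcal P(L^1)$ there is an invariant measure $\nu_\infty$ such that
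\[
\lim_{t\to\infty}\ \sup_{\nu\in\mathcal P(L^1)}\mathcal W(P_t^*\nu,\nu_\infty)=0 .
\]
\end{defi}

We extend the noise to $t\in\R$ and denote by $\mathcal G_{s,t}$ the completed $\sigma$-field generated by its increments between the times $s$ and $t$.

\begin{thm}[One space dimension]\label{thm:1d}
Let $d=1$ and assume {\bf A.1}--{\bf A.4}.
\begin{itemize}
\item[(i)] The semigroup $\{P_t\}$ is convergent.
\item[(ii)] For every ergodic invariant measure $\mu$ there is a stationary solution $(\xi_\mu(t))_{t\in\R}$ of \eqref{eq:main} such that $\xi_\mu(t)$ is $\mathcal G_{-\infty,t}$-measurable, has law $\mu$, and
\[
\lim_{t\to\infty}\E\|u(t,v)-\xi_\mu(t)\|_1=0\qquad\text{for every }v\in\supp\mu .
\]
\end{itemize}
\end{thm}

\begin{thm}[Higher dimensions]\label{thm:hd}
Let $d\ge2$ and assume {\bf A.1}--{\bf A.4}. Then $\{P_t\}$ is convergent in each of the following cases.
\begin{itemize}
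\item[(a)] $d\le4$, $p<2+\frac1{d-1}$, and for some $c_0>0$
\[
(\tA(x,\lambda,\xi)-\tA(x,\lambda,\zeta))\cdot(\xi-\zeta)\ge c_0|\xi-\zeta|^p .
\]
\item[(b)] For a.e.\ $x$ and all $\lambda$, the map $\tA(x,\lambda,\cdot)$ is the gradient of a strictly convex function; all $\hh_n$ vanish; and there are measurable sets $\tE_n\uparrow\tE$ with $m(\tE_n)<\infty$ and $\int_{\tE_n}\eta(x,\lambda;z)\,m({\rm d}z)=0$ for all $x,\lambda,n$.
\end{itemize}
\end{thm}

The last condition in (b) holds, for instance, if $m$ is a symmetric L\'evy measure and $\eta$ is odd in $z$. The next statement shows that the limit does depend on the initial law, and that some strictness is needed when $d\ge2$.

\begin{prop}\label{prop:ex}
Let $p>2$ and let $D$ be any bounded Lipschitz domain.
\begin{itemize}
\item[(i)] There are coefficients satisfying {\bf A.1}--{\bf A.4}, the monotonicity inequality in {\rm(a)} and the conditions in {\rm(b)}, for which \eqref{eq:main} has a family of distinct ergodic invariant measures indexed by $[0,1]^{\mathbb N}$, none of them a Dirac mass.
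\item[(ii)] If $d\ge2$, there are coefficients satisfying {\bf A.1}--{\bf A.4}, and {\rm(b)} with ``convex'' in place of ``strictly convex'', for which $\{P_t\}$ is not convergent.
\end{itemize}
\end{prop}

\begin{rem}
If $\{P_t\}$ is convergent, the ergodic theorem shows that every ergodic invariant measure is mixing. A constant control $U\in L^2$ may be added to the drift in both theorems, because $U$ is the divergence of an $L^2$ field that can be absorbed in $\tA$.
\end{rem}

\begin{rem}
We do not claim that the restrictions in Theorem~\ref{thm:hd} are sharp. Remark~\ref{rem:range} enlarges the range of $p$ in (a) when $\tA$ does not depend on $u$ and $\vec F'$ is Lipschitz. For $d\ge2$ we do not know whether strict monotonicity alone implies convergence, nor whether Theorem~\ref{thm:1d}(ii) holds in cases (a) and (b).
\end{rem}

\section{Conserved quantities and symmetries}\label{sec:sym}

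\subsection{A-priori estimates}\label{sub:basic}
Put $\mathcal A(v)=\tA(\cdot,v,\nabla v)+\vec F(v)$. With a pair $v_1,v_2\in W_0^{1,p}$ we associate
\begin{gather*}
w=v_1-v_2,\qquad J=\mathcal A(v_1)-\mathcal A(v_2),\qquad J_0=\tA(\cdot,v_2,\nabla v_1)-\tA(\cdot,v_2,\nabla v_2),\\
a=J_0\cdot\nabla w,\qquad G=C_4|\nabla v_1|^{p-1}+K_3+{\rm Lip}(\vec F).
\end{gather*}
By {\bf A.1} and {\bf A.2},
\begin{equation}\label{eq:J}
a\ge0,\qquad|J-J_0|\le G|w|,\qquad J=0\ \text{ a.e.\ on }\{w=0\}.
\end{equation}
For the pair $u(t,v_1),u(t,v_2)$ we write $w(t)$, $J(t)$, and so on.

Let $v_1,v_2\in L^2$ and $\psi\in C^1(\overline D)$. Let $\Phi\in C^2(\R)$ have bounded second derivative and satisfy $\Phi(0)=\Phi'(0)=0$. The It\^o--L\'evy formula in the variational setting (see \cite{Pardoux} and \cite[Section 3.2]{KM}) gives
\begin{equation}\label{eq:ito}
\E\big(\psi,\Phi(w(t))\big)+\E\int_0^t\!\!\int_DJ\cdot\nabla\big(\psi\Phi'(w)\big)\dd x\dd s=\big(\psi,\Phi(w(0))\big)+\E\int_0^t(\psi,I_\Phi)\dd s .
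\end{equation}
Here, with $\Delta\hh_n$ and $\Delta\eta$ denoting the differences of the noise coefficients of the two solutions,
\[
I_\Phi=\tfrac12\Phi''(w)\sum_n|\Delta\hh_n|^2+\int_{\tE}\big[\Phi(w+\Delta\eta)-\Phi(w)-\Phi'(w)\Delta\eta\big]\dd m .
\]
By {\bf A.3} and {\bf A.4},
\begin{equation}\label{eq:I}
|I_\Phi|\le Cw^2\max\big\{|\Phi''(r)|:|r-w|\le\lambda^*|w|\big\}.
\end{equation}
Since $\lambda^*<1$, it follows that
\begin{equation}\label{eq:Ieps}
|I_\Phi|\le C_\chi\,\eps\qquad\text{if }\Phi''(r)=\eps^{-1}\chi(r/\eps)\text{ with }\chi\in C_c(\R).
\end{equation}

\begin{lem}\label{lem:basic}
Let $v,v_1,v_2\in L^2$, $0\le\psi\in C^1(\overline D)$ and $t>0$. Then
\begin{gather}
\E(\psi,w^+(t))+\E\int_0^t\!\!\int_{\{w>0\}}J\cdot\nabla\psi\dd x\dd s\le(\psi,w^+(0)),\label{eq:kato}\\
\E\|u(t,v)\|_2^2+\int_t^{t+1}\E\|\nabla u(s,v)\|_p^p\dd s\le C\big(1+t^{-2/(p-2)}\big),\label{eq:univ}
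\end{gather}
where $C$ does not depend on $v$.
\end{lem}
\begin{proof}
In \eqref{eq:ito} take $\Phi$ as in \eqref{eq:Ieps}, with $0\le\chi\in C_c(0,1)$ and $\int\chi=1$. By \eqref{eq:J},
\[
-\Phi''(w)J\cdot\nabla w\le CG|\nabla w|\one_{\{0<w<\eps\}},
\]
and the integral of the right-hand side tends to zero with $\eps$. This proves \eqref{eq:kato}.

Next let $y(t)=\E\|u(t,v)\|_2^2$. We apply It\^o's formula and use $\int_D\vec F(u)\cdot\nabla u\dd x=0$, coercivity, and the inequalities of Poincar\'e, Jensen and Young. Since $p>2$, we get $y'+cy^{p/2}+C_1\E\|\nabla u\|_p^p\le C$, which implies \eqref{eq:univ}.
\end{proof}

Let $S_{s,t}v$ be the value at time $t$ of the solution started from $v$ at time $s$, and let $S_t=S_{0,t}$. With $\psi=1$, \eqref{eq:kato} reads
\begin{equation}\label{eq:contr}
\E\|(S_{s,t}v_1-S_{s,t}v_2)^+\|_1\le\|(v_1-v_2)^+\|_1 .
\end{equation}
Hence $S_{s,t}$ preserves order almost surely and extends to $L^1$. The bounds \eqref{eq:univ} and \eqref{eq:contr} persist, the first by Fatou's lemma, where $\|\nabla v\|_p=\infty$ for $v\notin W_0^{1,p}$. The map $t\mapsto S_tv$ is continuous into $L^1(\Omega;L^1)$, and $P_t^*$ is nonexpansive for $\mathcal W$.

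Being continuous in probability in $v$, the map $S_{s,t}$ has a $\mathcal G_{s,t}\otimes\mathcal B(L^1)$-measurable version, which we fix. For $r\le s\le t$ we have $S_{s,t}S_{r,s}v=S_{r,t}v$ a.s. To see this, approximate $S_{r,s}v$ by simple random variables and use \eqref{eq:contr}, whose proof also applies to random initial data. A stationary solution means a stationary process with $S_{s,t}\xi(s)=\xi(t)$ a.s.\ for all $s\le t$.

\subsection{Invariant couplings}
We let $S_t$ act on $\bv\in(L^1)^n$ coordinatewise, with the same noise, and put $P_t\phi(\bv)=\E\,\phi(S_t\bv)$.

\begin{defi}
A probability measure $\sigma$ on $(L^1)^n$ is an \emph{invariant coupling} if $S_t\bv$ has law $\sigma$ under $\sigma\otimes\PP$ for all $t\ge0$. A function $\phi$ is \emph{conserved} under $\sigma$ if $\phi(S_t\bv)=\phi(\bv)$ holds $\sigma\otimes\PP$-a.s.\ for each $t\ge0$.
\end{defi}

By \eqref{eq:univ} with $t=1$, there is a constant $C_*$ such that every invariant coupling satisfies
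\begin{equation}\label{eq:stat}
\int\|\nabla v_i\|_p^p\dd\sigma\le C_*\qquad(1\le i\le n).
\end{equation}
A real $\phi\in L^2(\sigma)$ is conserved as soon as $P_t\phi\le\phi$ a.e.\ for all $t$, or $P_t\phi\ge\phi$ a.e.\ for all $t$. Indeed, invariance forces equality, and then
\begin{equation}\label{eq:harm}
\int\E|\phi(S_t\bv)-\phi(\bv)|^2\dd\sigma=2\int\phi\,(\phi-P_t\phi)\dd\sigma=0 .
\end{equation}
A \emph{lattice polynomial} is a function $L(v_1,\dots,v_n)$ built from the coordinates with the pointwise operations $\vee=\max$ and $\wedge=\min$.

\begin{lem}\label{lem:coupling}
Let $\sigma$ be an invariant coupling on $(L^1)^n$.
\begin{itemize}
\item[(i)] For every lattice polynomial $L$ we have $S_tL(\bv)=L(S_t\bv)$, $\sigma\otimes\PP$-a.s. Hence the image of $\sigma$ under a tuple of lattice polynomials is an invariant coupling, and every function $\|(L-L')^+\|_1$ is conserved.
\item[(ii)] If $n=2$, then for every $\Phi$ as in \eqref{eq:ito}
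\begin{equation}\label{eq:balance}
\int\!\!\int_D\Phi''(w)J\cdot\nabla w\dd x\dd\sigma=\int\!\!\int_DI_\Phi\dd x\dd\sigma .
\end{equation}
Moreover,
\begin{equation}\label{eq:nodiss}
\lim_{\eps\to0}\frac1\eps\int\!\!\int_{\{|w|\le\eps\}}|J\cdot\nabla w|\dd x\dd\sigma=0 .
\end{equation}
\end{itemize}
\end{lem}
\begin{proof}
(i) By \eqref{eq:contr} and \eqref{eq:harm}, $\|(v_1-v_2)^+\|_1$ is conserved. Comparison gives $S_t(v_1\vee v_2)\ge S_tv_1\vee S_tv_2\ge S_tv_2$. On the other hand, for $\sigma$-a.e.\ $\bv$,
\[
\E\|S_t(v_1\vee v_2)-S_tv_2\|_1\le\|(v_1-v_2)^+\|_1=\E\|S_tv_1\vee S_tv_2-S_tv_2\|_1 .
\]
Therefore $S_t(v_1\vee v_2)=S_tv_1\vee S_tv_2$. The minimum is treated in the same way. Adjoining $v_1\vee v_2$ or $v_1\wedge v_2$ as a new coordinate thus gives an invariant coupling, and the claim follows by induction.

(ii) Integrating \eqref{eq:ito} with $\psi=1$ against $\sigma$ gives \eqref{eq:balance}; all terms are integrable by \eqref{eq:stat}. Take $\Phi$ as in \eqref{eq:Ieps} with $\one_{[-1,1]}\le\chi\le\one_{[-2,2]}$. Then \eqref{eq:J} yields
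\[
\frac1\eps\int\!\!\int_{\{|w|\le\eps\}}a\dd x\dd\sigma\le C\eps+2\int\!\!\int_{\{0<|w|\le2\eps\}}G|\nabla w|\dd x\dd\sigma\longrightarrow0 .
\]
Since $|J\cdot\nabla w|\le a+G|w||\nabla w|$, this proves \eqref{eq:nodiss}.
\end{proof}

\subsection{Reduction to eigenfunctions}\label{sub:eig}
We recall an elementary fact; compare \cite{DS}. Let $(R_t)_{t\ge0}$ be a continuous semigroup of nonexpansive maps of a compact metric space $\mathcal M$. Its \emph{attractor} $\mathcal M_\infty=\bigcap_tR_t\mathcal M$ attracts $\mathcal M$ uniformly. Each $R_t$ maps $\mathcal M_\infty$ onto itself, and a nonexpansive surjection of a compact metric space is an isometry. So the semigroup extends to a group of isometries of $\mathcal M_\infty$, whose orbits are almost periodic. If this group is trivial, then all orbits in $\mathcal M$ converge, uniformly, because an orbit that comes $\eps$-close to a fixed point remains so.

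\begin{lem}\label{lem:eig}
The set $\{P_2^*\nu:\nu\in\mathcal P(L^1)\}$ is relatively compact for $\mathcal W$. If $\{P_t\}$ is not convergent, there are an invariant measure $\mu$, a real number $\omega\ne0$ and a bounded Lipschitz function $f:L^1\to\mathbb C$ such that $\int|f|\dd\mu>0$ and
\begin{equation}\label{eq:eig}
f(S_tv)=e^{i\omega t}f(v)\quad\text{a.s., for all }v\in\supp\mu\text{ and }t\ge0 .
\end{equation}
\end{lem}
\begin{proof}
The set $\mathcal M_0=\{\nu:\int\|\nabla v\|_p^p\dd\nu\le C_*\}$ is compact for $\mathcal W$. By \eqref{eq:univ}, for each $\nu$ there is $s\in[1,2]$ with $P_s^*\nu\in\mathcal M_0$. Hence $P_2^*\nu$ lies in the compact set $\bigcup_{0\le r\le1}P_r^*\mathcal M_0$.

Let $\mathcal M$ be the closure of $\{P_2^*\nu\}$. If $\{P_t\}$ is not convergent, there are $\nu\in\mathcal M_\infty$ and a bounded Lipschitz $\phi$ for which the almost periodic function $t\mapsto\int P_t\phi\dd\nu$ is not constant. It has a non-zero Fourier--Bohr coefficient at some $\omega\ne0$. The functions $T^{-1}\int_0^Te^{-i\omega t}P_t\phi\dd t$ are uniformly bounded and uniformly Lipschitz. Along a sequence $T\to\infty$ they converge pointwise to a function $f$ with $P_tf=e^{i\omega t}f$ and $\int f\dd\nu\ne0$.

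Let $\mu$ be a limit point of $T^{-1}\int_0^TP_t^*\nu\dd t$. It is invariant, and $\int|f|\dd\mu>0$ because $P_t|f|\ge|f|$. Expanding the square as in \eqref{eq:harm}, we see that the continuous function $v\mapsto\E|f(S_tv)-e^{i\omega t}f(v)|^2$ has $\mu$-integral zero. It therefore vanishes on $\supp\mu$.
\end{proof}

\subsection{The statistical equilibrium and its symmetries}\label{sub:sym}
Let $\mu$ be an invariant measure and let $\rho_t^s=(S_{s,t})_\#\mu$ be its random image. For bounded continuous $\phi$, invariance of $\mu$ shows that $\int\phi\dd\rho_t^s$ is a bounded martingale with respect to $\mathcal G_{s,t}$ as $s$ decreases. Since $\E\rho_t^s=\mu$, Doob's inequality and the Borel--Cantelli lemma show that $(\rho_t^{t-n})_{n\ge1}$ is a.s.\ tight. Hence $\rho_t^s$ converges weakly, in probability, as $s\to-\infty$. The limit $\rho_t$ is $\mathcal G_{-\infty,t}$-measurable and stationary in $t$, and $\E\rho_t=\mu$.

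Let $\mathcal W_*$ be the Wasserstein distance for $\|\cdot\|_1\wedge1$, which metrizes weak convergence. By \eqref{eq:contr}, $\E\,\mathcal W_*\big(\rho_t^r,(S_{s,t})_\#\rho_s\big)\le\E\,\mathcal W_*(\rho_s^r,\rho_s)$. Letting $r\to-\infty$ we obtain
\begin{equation}\label{eq:rho}
\rho_t=(S_{s,t})_\#\rho_s\quad\text{a.s.}
\end{equation}
In particular $\mu^{(n)}:=\E[\rho_0^{\otimes n}]$ is an invariant coupling.

Fix a countable family $\mathcal C$ of continuous real functions on the spaces $(L^1)^n$, $n\ge1$. We require that each of them is conserved under every invariant coupling on its domain, and that $\mathcal C$ contains $\|(L-L')^+\|_1$ for all lattice polynomials $L,L'$.

\begin{defi}
A \emph{symmetry} of $\rho\in\mathcal P(L^1)$ is a bijection $g$ of $\supp\rho$ that preserves $\rho$ and satisfies $\phi(gv_1,\dots,gv_n)=\phi(v_1,\dots,v_n)$ for all $\phi\in\mathcal C$ and all $v_i\in\supp\rho$.
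\end{defi}

The symmetries form a group of isometries. Each orbit of this group is totally bounded, because balls of a given radius centred on the orbit all have the same positive mass.

\begin{prop}\label{prop:sym}
The following statements hold almost surely.
\begin{itemize}
\item[(i)] If $\mu,\omega,f$ are as in Lemma~\ref{lem:eig}, then for every $s\in\mathbb Q$ there is a symmetry $g_s$ of $\rho_0$ with $f\circ g_s=e^{is}f$ on $\supp\rho_0$.
\item[(ii)] If $\mu$ is ergodic, then for $\rho_0\otimes\rho_0$-a.e.\ $(v,v')$ there is a symmetry $g$ of $\rho_0$ with $gv=v'$.
\end{itemize}
\end{prop}
\begin{proof}
For a sequence $\bv=(v_j)_{j\ge1}$, let $\mathsf M(\bv)$ be the countable array of all values $\phi(v_{j_1},\dots,v_{j_n})$, $\phi\in\mathcal C$. Suppose that $\bv,\bv'$ are sequences in $\supp\rho$ whose empirical measures converge to $\rho$, and that $\mathsf M(\bv)=\mathsf M(\bv')$. Then $v_j\mapsto v_j'$ is an isometry between dense subsets of $\supp\rho$, and its continuous extension is a symmetry. Two random sequences whose arrays have the same law can be coupled so that the arrays coincide. It is therefore enough to compare laws of arrays.

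\smallskip
\noindent{\it Proof of} (i). Let $\Psi$ be a bounded continuous function of finitely many coordinates, and put
\[
\Gamma_s(\bv)=\Psi\big(\mathsf M(\bv),(e^{is}f(v_j))_j\big).
\]
This depends only on $v_1,\dots,v_n$ for some $n$. The entries of $\mathsf M$ are conserved under $\mu^{(n)}$. Hence \eqref{eq:eig} and \eqref{eq:rho} give, for all $t\ge0$,
\[
\int\Gamma_s\dd\rho_0^{\otimes n}=\int\Gamma_{s+\omega t}\dd\rho_{-t}^{\otimes n}\quad\text{a.s.}
\]
The left-hand side is thus $\mathcal G_{-\infty,-t}$-measurable for every $t$. By Kolmogorov's zero--one law it equals the constant $\int\Gamma_s\dd\mu^{(n)}$. Taking expectations in the same identity shows that this constant does not depend on $s$.

Countably many $\Psi$ determine a law. So, almost surely, $\big(\mathsf M(\bv),(e^{is}f(v_j))_j\big)$ has the same law under $\rho_0^{\otimes\mathbb N}$ for all $s\in\mathbb Q$. We obtain equidistributed sequences with $\mathsf M(\bv')=\mathsf M(\bv)$ and $f(v_j')=e^{is}f(v_j)$, and these define $g_s$.

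\smallskip
\noindent{\it Proof of} (ii). Let $\Gamma(v_1,\dots,v_n)$ be a bounded continuous function of finitely many entries of $\mathsf M$, and let
\[
Y(v,\rho)=\int\Gamma(v,v_2,\dots,v_n)\,\rho({\rm d}v_2)\cdots\rho({\rm d}v_n).
\]
Enlarge the probability space by a variable $v$ whose conditional law, given the noise, is $\rho_0$. Then $v$ has law $\mu$, and $(v,\rho_0)$ is independent of $\mathcal G_{0,\infty}$. By conservation and \eqref{eq:rho},
\[
Y(v,\rho_0)=Y(S_tv,\rho_t)\quad\text{a.s.}
\]
The triple $(S_tv,\rho_t,\rho_t^0)$ has the law of $(v,\rho_0,\rho_0^{-t})$. Consequently $Y(S_tv,\rho_t^0)\to Y(v,\rho_0)$ in mean as $t\to\infty$. But $Y(S_tv,\rho_t^0)$ depends only on $v$ and $\mathcal G_{0,t}$. Conditioning on $(v,\rho_0)$, we find that $Y(v,\rho_0)=y(v)$ for a deterministic bounded function $y$.

The last display now gives $y(S_tv)=y(v)$ a.s., so $y$ is constant by ergodicity. Thus, almost surely, the law of $\mathsf M(v,v_2,v_3,\dots)$, with $v_2,v_3,\dots$ drawn independently from $\rho_0$, is the same for $\rho_0$-a.e.\ $v$. This proves (ii).
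\end{proof}

To study a symmetry we cut its orbits into pieces. For a sequence $(v_j)$ in $L^1$ and $k\ge1$, define
\begin{equation}\label{eq:runs}
b_{j,k}=\big(v_j\wedge\dots\wedge v_{j+k-1}-v_{j-1}\vee v_{j+k}\big)^+ .
\end{equation}
Thus $b_{j,k}(x)$ is the length of the set of levels $\lambda$ for which $j,\dots,j+k-1$ is a maximal run of indices $i$ with $v_i(x)>\lambda$. We have
\begin{equation}\label{eq:disj}
b_{j,k}\,b_{j',k}=0\qquad\text{if }j<j'\le j+k,
\end{equation}
because $b_{j,k}>0$ implies $v_{j'-1}>v_{j+k}$, while $b_{j',k}>0$ implies the opposite inequality.

\begin{lem}\label{lem:runs}
Let $g$ be a symmetry of $\rho$, let $v\in\supp\rho$, and put $v_j=g^jv$ for $j\in\Z$. Then $M_k:=\|b_{j,k}\|_1$ does not depend on $j$, and
\[
M_k\le\|gv-v\|_1,\qquad\sup_{n\in\Z}\|g^nv-v\|_1\le2\sum_{k\ge1}kM_k .
\]
\end{lem}
\begin{proof}
The function $\|b_{j,k}\|_1$ belongs to $\mathcal C$, and $b_{j,k}\le(v_j-v_{j-1})^+$. This gives the first two claims.

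Let $i<0<i'$. If $v_i(x)\vee v_{i'}(x)\le\lambda<v_0(x)$, the index $0$ lies in a finite maximal run at level $\lambda$. Hence
\[
(v_0-v_i\vee v_{i'})^+\le\sum_{k\ge1}\ \sum_{j=1-k}^0b_{j,k}.
\]
The orbit is totally bounded and $g$ is an isometry, so for each $\eps>0$ there are arbitrarily large $l$ with $\|v_{n\pm l}-v_n\|_1<\eps$. Taking $i=n-l$ and $i'=n+l$, and letting $\eps\to0$, we obtain $\|(v_0-v_n)^+\|_1\le\sum_kkM_k$. Finally, $\|(v_n-v_0)^+\|_1=\|(v_0-v_{-n})^+\|_1$ obeys the same bound.
\end{proof}

\section{One space dimension: proof of Theorem \ref{thm:1d}}\label{sec:1d}
We may take $D=(0,1)$. For $y\in L^1$ let
\[
V(y)=\max_{0\le x\le1}\int_0^xy .
\]
The main point is that $V$ produces new conserved quantities.

\begin{lem}\label{lem:V}
Let $\sigma$ be an invariant coupling on $(L^1)^4$ under which $b=v_1-v_2\ge0$, $\tilde b=v_3-v_4\ge0$ and $b\tilde b=0$. Then $V(rb+\tilde r\tilde b)$ is conserved for all $r,\tilde r\in\R$.
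\end{lem}
\begin{proof}
Let $J$ and $\tilde J$ be the flux differences of the two pairs. Put $y=rb+\tilde r\tilde b$ and $\mathcal J=rJ+\tilde r\tilde J$.

\smallskip
\noindent{\bf Step (i): no flux through the boundary.} We claim that for $t>0$ and $\sigma$-a.e.\ $\bv$,
\begin{equation}\label{eq:neumann}
\E(\phi,y(t))+\E\int_0^t(\mathcal J(s),\phi_x)\dd s=(\phi,y)\qquad\text{for all }\phi\in W^{1,p}.
\end{equation}
It suffices to prove this with $b,J$ in place of $y,\mathcal J$. For $\phi\in W_0^{1,p}$ it follows from \eqref{eq:main}. For $\phi=x$ and $\phi=1-x$ we have ``$\le$'' by \eqref{eq:kato}, since $b(s)\ge0$ and $J(s)$ vanishes where $b(s)$ does. The sum of these two inequalities is an equality, because $\|b\|_1$ is conserved. So both are equalities, and \eqref{eq:neumann} follows by linearity.

The functions $J$ and $b_x$ vanish a.e.\ on $\{b=0\}$, and the same is true for the second pair. Since $b\tilde b=0$, \eqref{eq:nodiss} gives
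\begin{equation}\label{eq:delta}
\delta(\eps):=\frac1\eps\int\!\!\int_{\{|y|\le\eps\}}|\mathcal J|\,|y_x|\dd x\dd\sigma\longrightarrow0\qquad(\eps\to0).
\end{equation}

\smallskip
\noindent{\bf Step (ii): regularization of $V$.} Let $\mathcal D$ be the set of nonincreasing functions from $(0,1)$ to $[0,1]$. Then $V(y)=\max_{\phi\in\mathcal D}(\phi,y)$. For $y\in L^2$ set
\[
V_\eps(y)=\max_{\phi\in\mathcal D}\Big\{(\phi,y)-\frac\eps2\|\phi\|_2^2\Big\},
\]
so that $|V_\eps-V|\le\eps$. The maximizer $\phi^y$ is the $L^2$-projection of $y/\eps$ onto $\mathcal D$, and thus depends measurably on $y$. We claim that for $y\in W^{1,p}$,
\begin{equation}\label{eq:iso}
\phi^y\in W^{1,p},\qquad|\phi^y_x|\le\eps^{-1}|y_x|\one_{\{|y|\le\eps\}} .
\end{equation}

We use the classical description of monotone regression \cite{BBBB}. Let $Y(x)=\int_0^xy$, and let $\hat Y$ be its least concave majorant. The two functions agree at $0$ and $1$. The function $\hat Y$ is affine on each component of $\{\hat Y>Y\}$, and it has derivative $y$ at interior contact points. So $\hat y=\hat Y'$ is continuous and nonincreasing on $(0,1)$. Its increment over a closed interval equals the increment of $y$ between the first and the last contact point in that interval, and is zero if there is no such point. Thus $\hat y\in W^{1,p}$ and $|\hat y_x|\le|y_x|\one_{\{\hat Y=Y\}}$.

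For $\phi\in\mathcal D$ we have $(\phi,\hat y-y)=-\int(\hat Y-Y)\dd\phi\ge0$. Equality holds for $\phi=0\vee(\hat y/\eps\wedge1)$, and this function also maximizes $\phi\hat y-\frac\eps2\phi^2$ pointwise over $[0,1]$. It is therefore $\phi^y$, and \eqref{eq:iso} follows.

\smallskip
\noindent{\bf Step (iii): conclusion.} Regard $V_\eps(y)$ as a function of $\bv$. Using $\phi^y$ as a competitor at time $t$, and then \eqref{eq:neumann}, we get
\[
V_\eps-P_tV_\eps\le\E\big(\phi^y,y-y(t)\big)=\E\int_0^t(\mathcal J(s),\phi^y_x)\dd s .
\]
As $s\to0$, $\mathcal J(s)\to\mathcal J$ in $L^{p'}(\sigma\otimes\PP;L^{p'})$. To see this, approximate $\bv\mapsto\mathcal J$ in $L^{p'}(\sigma;L^{p'})$ by bounded continuous maps on $(L^1)^4$, and use invariance of $\sigma$ and stochastic continuity. By \eqref{eq:delta} and \eqref{eq:iso}, for fixed $\eps$,
\[
e(t):=\int(V_\eps-P_tV_\eps)^+\dd\sigma\le t\big(\delta(\eps)+o(1)\big)\qquad(t\to0).
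\]
Invariance of $\sigma$ makes $e$ subadditive, so $e(t)\le t\delta(\eps)$ for all $t$. Letting $\eps\to0$ we obtain $P_tV\ge V$ a.e., and \eqref{eq:harm} completes the proof.
\end{proof}

Each $b_{j,k}$ is the difference of two ordered lattice polynomials. By \eqref{eq:disj} and Lemmas~\ref{lem:coupling}(i) and \ref{lem:V}, we may therefore include in $\mathcal C$ all the functions $V(rb_{1,k}+\tilde rb_{2,k})$ with $r,\tilde r\in\mathbb Q$ and $k\ge1$. We do so for the rest of this section.

\begin{lem}\label{lem:rigid}
With this choice of $\mathcal C$, the identity is the only symmetry of any $\rho\in\mathcal P(L^1)$.
\end{lem}
\begin{proof}
Suppose that $gv\ne v$, and let $v_j=g^jv$. By Lemma~\ref{lem:runs}, $M_k>0$ for some $k$. Put $B_j(x)=\int_0^xb_{j,k}$ and consider the plane curves
\[
\Sigma_j=\{(B_j(x),B_{j+1}(x)):0\le x\le1\}.
\]
The support function of $\Sigma_j$ is $(r,\tilde r)\mapsto V(rb_{j,k}+\tilde rb_{j+1,k})$. It does not depend on $j$, so all the $\Sigma_j$ have the same convex hull. By \eqref{eq:disj}, $B_j\ne B_{j+1}$, so this hull has an extreme point $(s,s')$ with $s\ne s'$.

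This point lies on every $\Sigma_j$. Hence there are $x_j\in[0,1]$ with $B_j(x_j)=s$ and $B_{j+1}(x_j)=s'$, and so
\[
\int_{x_j}^{x_{j+1}}b_{j+1,k}\dd x=s-s'\qquad\text{for all }j .
\]
The sequence $(x_j)$ is thus monotone, and $x_{j+1}-x_j\to0$. But the orbit of $v$ is totally bounded in $L^1$, so the family $(b_{j,k})_j$ is uniformly integrable. This forces $s=s'$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1d}]
(i) Suppose that $\{P_t\}$ is not convergent, and take $\mu$ and $f$ from Lemma~\ref{lem:eig}. By Proposition~\ref{prop:sym}(i) and Lemma~\ref{lem:rigid}, $f=0$ on $\supp\rho_0$ a.s. Since $\E\rho_0=\mu$, this contradicts $\int|f|\dd\mu>0$.

(ii) By Proposition~\ref{prop:sym}(ii) and Lemma~\ref{lem:rigid}, $\rho_0$ is a.s.\ a Dirac mass. Write $\rho_t=\delta_{\xi_\mu(t)}$. By \eqref{eq:rho}, $\xi_\mu$ is a stationary solution with the stated law and measurability. Moreover,
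\[
\int\E\big[\|S_tv-\xi_\mu(t)\|_1\wedge1\big]\,\mu({\rm d}v)=\E\,\mathcal W_*(\rho_t^0,\rho_t)=\E\,\mathcal W_*(\rho_0^{-t},\rho_0)\longrightarrow0 .
\]
The truncation can be removed by \eqref{eq:univ}. By \eqref{eq:contr}, $\E\|S_tv-\xi_\mu(t)\|_1$ is nonincreasing in $t$ and $1$-Lipschitz in $v$. Its limit is therefore a continuous function of $v$ with $\mu$-integral zero, and it vanishes on $\supp\mu$.
\end{proof}

\section{Higher dimensions: proof of Theorem \ref{thm:hd}}\label{sec:hd}

\subsection{Proof of Theorem \ref{thm:hd}(a)}
Let $\mathcal C$ consist of the functions $\|(L-L')^+\|_1$. We first bound the masses of the pieces \eqref{eq:runs}.

\begin{lem}\label{lem:pieces}
Under the conditions of {\rm(a)} there are $\theta\in(0,\frac12)$ and $C>0$ such that, for every $k\ge1$ and every invariant coupling $\sigma$ of $(v_0,\dots,v_{2k})$,
\begin{equation}\label{eq:pieces}
\sum_{j=1}^k\|b_{j,k}\|_1^\theta\le C\qquad\sigma\text{-a.e.}
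\end{equation}
\end{lem}
\begin{proof}
The restrictions on $p$ and $d$ allow us to choose $\alpha$ with
\[
\max\Big\{\frac{p-2}{p-1},\ \frac1p-\frac1d\Big\}<\alpha<\frac1d .
\]
Define $s$ by $\frac1s=\alpha+\frac1d$, and let $\theta=\alpha s$. Then $1<s<\min\{p,d\}$ and $\theta<\frac12$.

\smallskip
\noindent{\bf Step (i).} Let $\sigma$ first be an invariant coupling of a pair with $w=v_1-v_2\ge0$. Use \eqref{eq:balance} with $\Phi''(r)=(|r|+\eps)^{-p'}$. By \eqref{eq:I} and $\lambda^*<1$, we have $I_\Phi\le Cw^{2-p'}$. By \eqref{eq:J} and Young's inequality,
\[
\Phi''(w)J\cdot\nabla w\ge\Phi''(w)\big(c_0|\nabla w|^p-Gw|\nabla w|\big)\ge\frac{c_0}2\Phi''(w)|\nabla w|^p-CG^{p'} .
\]
Let $\eps\to0$ and use \eqref{eq:stat}. We obtain $\int\!\int_{\{w>0\}}w^{-p'}|\nabla w|^p\dd x\dd\sigma\le C$. Since $0<p(1-\alpha)<p'$, we have $w^{-p(1-\alpha)}\le1+w^{-p'}$. Hence $w^\alpha\in W_0^{1,p}$ $\sigma$-a.e., and
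\begin{equation}\label{eq:walpha}
\int\|\nabla w^\alpha\|_p^p\dd\sigma\le C,
\end{equation}
with $C$ independent of $\sigma$.

\smallskip
\noindent{\bf Step (ii).} Now let $\sigma$ be as in the statement, and consider the lattice polynomials
\[
L=\max_{1\le j\le k}\ \min_{j\le i<j+k}v_i,\qquad L'=\max_{0\le j\le k}\ \min_{j\le i\le j+k}v_i .
\]
Then $L'\le L$. All the index intervals here contain $k$. So $L'(x)\le\lambda<L(x)$ holds exactly when the maximal run through $k$ at level $\lambda$ is $j,\dots,j+k-1$ for some $j\in\{1,\dots,k\}$. Therefore
\[
w:=L-L'=\sum_{j=1}^kb_{j,k}.
\]
By Lemma~\ref{lem:coupling}(i), \eqref{eq:walpha} applies to this $w$. The summands lie in $W_0^{1,p}$ and are disjoint by \eqref{eq:disj}. It follows that $b_{j,k}^\alpha\in W_0^{1,p}$, with gradient $\one_{\{b_{j,k}>0\}}\nabla w^\alpha$. The Sobolev embedding $W_0^{1,s}\subset L^{1/\alpha}$ gives
\[
X:=\sum_{j=1}^k\|b_{j,k}\|_1^\theta=\sum_{j=1}^k\|b_{j,k}^\alpha\|_{1/\alpha}^s\le C\int_D|\nabla w^\alpha|^s\dd x\le C\big(1+\|\nabla w^\alpha\|_p^p\big).
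\]
Thus $\int X\dd\sigma\le C'$, with $C'$ independent of $k$ and $\sigma$.

The function $X$ is conserved. If $\{X>C'\}$ had positive measure, then conditioning $\sigma$ on this set would give an invariant coupling that violates the last bound. This proves \eqref{eq:pieces}.
\end{proof}

Suppose now that $\{P_t\}$ is not convergent, and take $\mu$ and $f$ from Lemma~\ref{lem:eig}. Apply Lemma~\ref{lem:pieces} to $\mu^{(2k+1)}$. By continuity, almost surely, \eqref{eq:pieces} holds for all $k$ and all tuples of points of $\supp\rho_0$. Fix a realization for which this is true, Proposition~\ref{prop:sym}(i) holds, and $f(v)\ne0$ for some $v\in\supp\rho_0$.

For a symmetry $g$ of $\rho_0$, \eqref{eq:pieces} gives $kM_k^\theta\le C$. So Lemma~\ref{lem:runs} yields
\[
\sup_n\|g^nv-v\|_1\le\Lambda(\|gv-v\|_1),\qquad\Lambda(\delta):=2\sum_{k\ge1}k\min\{\delta,Ck^{-1/\theta}\}.
\]
Because $1/\theta>2$, we have $\Lambda(\delta)\to0$ as $\delta\to0$.

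The set $\{g_sv:s\in\mathbb Q\}$ is totally bounded. Given $\delta>0$, there are thus rationals $s\ne s'$ for which $g=g_{s'}^{-1}g_s$ satisfies $\|gv-v\|_1\le\delta$. Since $f(g^nv)=e^{in(s-s')}f(v)$ and $e^{i(s-s')}\ne1$,
\[
|f(v)|\le\sup_n|f(g^nv)-f(v)|\le{\rm Lip}(f)\,\Lambda(\delta).
\]
Letting $\delta\to0$ gives a contradiction. This proves case (a).\qed

\begin{rem}\label{rem:range}
Suppose that $\tA$ does not depend on $u$ and that $\vec F'$ is Lipschitz, as for the $p$-Laplacian with smooth convection. Then the condition on $p$ in (a) can be relaxed to $p<\frac{2d}{d-1}$. Indeed, choose $\alpha<\frac1d$ larger than $1-\frac2p$ and $\frac1p-\frac1d$. Put $\kappa=p(1-\alpha)\in(1,2)$ and $\Phi''(r)=(|r|+\eps)^{-\kappa}$, and let
\[
Q(\lambda,w)=\int_0^w\Phi''(r)\big(\vec F(\lambda+r)-\vec F(\lambda)\big)\dd r .
\]
Since $\int_D\Div Q(v_2,w)\dd x=0$,
\[
\Big|\int_D\Phi''(w)(J-J_0)\cdot\nabla w\dd x\Big|=\Big|\int_D\partial_\lambda Q(v_2,w)\cdot\nabla v_2\dd x\Big|\le C\int_Dw^{2-\kappa}|\nabla v_2|\dd x .
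\]
Also $I_\Phi\le Cw^{2-\kappa}$. So \eqref{eq:balance} again gives \eqref{eq:walpha}, and the rest of the proof is unchanged.
\end{rem}

\subsection{The equation without noise}
Let $T_t$ be the solution semigroup of \eqref{eq:main} with $\hh_n=0$ and $\eta=0$.

\begin{prop}\label{prop:det}
If $\tA(x,\lambda,\cdot)$ is the gradient of a strictly convex function for a.e.\ $x$ and all $\lambda$, then $T_tv$ converges in $L^1$ as $t\to\infty$, for every $v\in L^1$.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:eig}, $T_2(L^1)$ is relatively compact. Let $\mathcal X$ be the attractor of its closure, as in Subsection~\ref{sub:eig}. We must show that the isometry group $(T_t)_{t\in\R}$ of $\mathcal X$ is trivial.

For $v,v'\in\mathcal X$, the two quantities $\|(T_tv-T_tv')^\pm\|_1$ are nonincreasing and have constant sum, so they are constant. As in Lemma~\ref{lem:coupling}(i), $T_t(v\vee v')=T_tv\vee T_tv'$ for $t\ge0$. Hence $v\vee v'=T_t(T_{-t}v\vee T_{-t}v')$ for all $t\ge0$, which shows that $v\vee v'\in\mathcal X$. The same is true of the minimum. Thus $\mathcal X$ is a compact lattice on which $T_t$ commutes with lattice polynomials. This applies in particular to the pointwise order statistics of finitely many elements.

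We write $z(t)=T_tz$, and $\langle\cdot\rangle$ for the average over a period.

\smallskip
\noindent{\bf Step (i): a non-constant orbit produces a periodic one.} Suppose that $v(t)$ is not constant for some $v\in\mathcal X$. There are $\phi$ with $\|\phi\|_\infty\le1$ and $\ell>0$ such that the almost periodic function $(\phi,v(t))$ has a non-zero Fourier--Bohr coefficient at $2\pi/\ell$. The means $\frac1n\sum_{j=1}^n(\phi,v(t+j\ell))$ converge uniformly to a function with the same coefficient, which is therefore not constant.

Let $z_1\le\dots\le z_n$ be the order statistics of $v(\ell),\dots,v(n\ell)$. Their sum is $\sum_jv(j\ell)$, and sorting is a contraction in $\ell^1$. Hence there are $t_0$ and $c>0$ such that, for all large $n$,
\[
\sum_i\|z_i(t_0)-z_i\|_1\ge cn,\qquad\sum_i\|z_i(\ell)-z_i\|_1\le\|v((n+1)\ell)-v(\ell)\|_1\le{\rm diam}\,\mathcal X .
\]
Each term is at most ${\rm diam}\,\mathcal X$. So a fixed proportion of the indices satisfy $\|z_i(t_0)-z_i\|_1\ge c/2$, and one of these satisfies $\|z_i(\ell)-z_i\|_1\le C/n$. A limit point as $n\to\infty$ has a non-constant $\ell$-periodic orbit.

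\smallskip
\noindent{\bf Step (ii): the median of a periodic orbit.} Let $z\in\mathcal X$ have period $\tau$. The minimizers over $L^1$ of $y\mapsto\langle\|z(\cdot)-y\|_1\rangle$ are the functions for which $y(x)$ is a median of $t\mapsto z(t,x)$ for a.e.\ $x$.

For odd $n$, the middle order statistic of $z(\tau/n),\dots,z(\tau)$ lies in $\mathcal X$ and minimizes the corresponding Riemann sum. These sums converge uniformly in $y$, so $\mathcal X$ contains a minimizer. The minimizers in $\mathcal X$ form a compact lattice, which each $T_t$ maps onto itself, preserving order. Its greatest element $q$ is therefore a steady state.

\smallskip
\noindent{\bf Step (iii): distance to the median.} Let $\tau\le1$. We use the notation of Subsection~\ref{sub:basic} for the pair $z(t),q$. We claim that
\begin{equation}\label{eq:period}
\|z-q\|_1\le C\tau\,\big\langle\|\nabla w\|_p^p\big\rangle^{1/p},
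\end{equation}
with $C$ independent of $z$ and $\tau$.

For a.e.\ $x$, the map $\xi\mapsto\tA(x,q,\nabla q+\xi)-\tA(x,q,\nabla q)$ does not depend on time. It is the gradient of a convex function $\jmath\ge0$ with $\jmath(0)=0$. Convexity gives
\[
\nabla\jmath(\xi)\cdot(\zeta-\xi)\le\jmath(\zeta)\le\nabla\jmath(\zeta)\cdot\zeta ,
\]
and therefore
\begin{equation}\label{eq:cross}
J_0(r)\cdot\nabla w(s)\le a(r)+a(s).
\end{equation}

For $H\in\{\pm2^i:i\in\Z\}$ let $D_H(t)=\{1<w(t)/H<2\}$. By periodicity and \eqref{eq:ito}, $\langle\int_D\Phi''(w)J\cdot\nabla w\dd x\rangle=0$ for every admissible $\Phi$. Approximating an indicator function by $\Phi''$ and using \eqref{eq:J}, we get
\begin{equation}\label{eq:level}
\Big\langle\int_{D_H}a\dd x\Big\rangle\le2|H|\Big\langle\int_{D_H}G|\nabla w|\dd x\Big\rangle .
\end{equation}

Take a nondecreasing $\chi\in C^2(\R)$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$, and put $Y=\chi(w/H)$. By approximation, \eqref{eq:ito} holds with $\Phi=\chi(\cdot/H)$ and $\psi=Y(s)\in W^{1,p}\cap L^\infty$, for a.e.\ $s$. For $s\le t\le s+\tau$ it gives
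\begin{multline*}
H^2\big(Y(s),Y(s)-Y(t)\big)\\
=\int_s^t\!\!\int_D\Big[\chi'\big(\tfrac{w(s)}H\big)\chi'\big(\tfrac{w(r)}H\big)J(r)\cdot\nabla w(s)+Y(s)\chi''\big(\tfrac{w(r)}H\big)J(r)\cdot\nabla w(r)\Big]\dd x\dd r .
\end{multline*}
By \eqref{eq:J} and \eqref{eq:cross}, the integrand is at most a constant times
\[
\one_{D_H(r)}a(r)+\one_{D_H(s)}a(s)+|H|\one_{D_H(r)}G(r)\big(|\nabla w(r)|+|\nabla w(s)|\big).
\]
We extend the $r$-integral of this bound to a full period, average over $s$ and $t$, and use \eqref{eq:level}. The result is
\[
|H|\int_D\big(\langle Y^2\rangle-\langle Y\rangle^2\big)\dd x\le C\tau\Big\langle\int_{D_H}G\big(|\nabla w|+\langle|\nabla w|\rangle\big)\dd x\Big\rangle .
\]
As $q$ is a median, $Y(\cdot,x)$ vanishes for at least half of the period. Hence $\langle Y\rangle^2\le\frac12\langle Y^2\rangle$, and the left-hand side is at least $\frac12|H|\langle|\{w/H\ge2\}|\rangle$.

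We now sum over $H$. The sets $D_H(t)$ are disjoint, and $\sum_H|H|\one_{\{w/H\ge2\}}\ge|w|/4$. Moreover, $\|w(t)\|_1$ is constant in $t$, and $\langle\|G\|_{p'}^{p'}\rangle\le C$ by \eqref{eq:univ}. H\"older's inequality gives \eqref{eq:period}.

\smallskip
\noindent{\bf Step (iv): $\|z-q\|_1=o(\tau)$ as $\tau\to0$, uniformly in $z$.} Let $z_n\in\mathcal X$ have periods $\tau_n\to0$ and medians $q_n$. After passing to a subsequence, $z_n(t)$ converges in $L^1$, uniformly in $t$, to a steady state $\bar q$. The minimizing property gives $q_n\to\bar q$ as well.

Let $y_n(t)=z_n(\tau_nt)$ on $Q=(0,1)\times D$. By \eqref{eq:univ}, $(y_n)$ is bounded in $L^p(0,1;W_0^{1,p})\cap L^\infty(0,1;L^2)$, and hence in $L^{p(d+2)/d}(Q)$. So $y_n\to\bar q$ in $L^p(Q)$ and $\nabla y_n\rightharpoonup\nabla\bar q$. Consequently $\tA(\cdot,y_n,\nabla\bar q)+\vec F(y_n)\to\mathcal A(\bar q)$ in $L^{p'}(Q)$. Periodicity gives $\int_Q(\mathcal A(y_n)-\mathcal A(\bar q))\cdot\nabla(y_n-\bar q)=0$. It follows that
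\[
e_n:=\big(\tA(\cdot,y_n,\nabla y_n)-\tA(\cdot,y_n,\nabla\bar q)\big)\cdot\nabla(y_n-\bar q)\longrightarrow0\quad\text{in }L^1(Q).
\]

We conclude as Leray and Lions do \cite{LL}. By {\bf A.1} and Young's inequality,
\[
|\nabla y_n|^p\le C\big(e_n+|K_1|+K_2^{p'}+|y_n|^p+|\nabla\bar q|^p\big).
\]
Along a subsequence $\nabla y_n$ is thus bounded at a.e.\ point, and strict monotonicity forces $\nabla y_n\to\nabla\bar q$ a.e. The same bound gives uniform integrability, so $\nabla y_n\to\nabla\bar q$ in $L^p(Q)$. This argument applies equally to $q_n$. The last factor in \eqref{eq:period} therefore tends to zero.

\smallskip
\noindent{\bf Step (v): periodic orbits are constant.} Let $v\in\mathcal X$ have period $\ell$, and put $R(x,\lambda)=\langle\one_{\{v(\cdot,x)>\lambda\}}\rangle$. The order statistics $z_1,\dots,z_n$ of $v(\ell/n),v(2\ell/n),\dots,v(\ell)$ have period $\ell/n$. Let $q_i$ be their medians. By Step (iv), $\sum_i\|z_i-q_i\|_1\to0$ as $n\to\infty$.

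For every $t$,
\[
\sum_i\|z_i-q_i\|_1\ge\int_D\int_\R\Big|\#\{i:z_i(t,x)>\lambda\}-\#\{i:q_i(x)>\lambda\}\Big|\dd\lambda\dd x .
\]
The first count equals $\#\{j:v(t+j\ell/n,x)>\lambda\}$ and has time average $nR(x,\lambda)$. The second is an integer that does not depend on $t$. Averaging in $t$, we obtain
\[
\int_D\int_\R\dist(nR,\Z)\dd\lambda\dd x\longrightarrow0 .
\]
Since $\dist(R,\Z)\le\dist(nR,\Z)+\dist((n+1)R,\Z)$, we have $R\in\{0,1\}$ a.e. So $v(t)$ is constant. Together with Step (i), this proves the proposition.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hd}(b)}
Suppose that $\{P_t\}$ is not convergent. Take $\mu,\omega,f$ from Lemma~\ref{lem:eig}, and choose $v\in L^2\cap\supp\mu$ with $f(v)\ne0$.

Fix $t>0$ and condition on the event $\{N(\tE_n\times[0,t])=0\}$, which has positive probability. This does not change the law of $N$ on $(\tE\setminus\tE_n)\times[0,t]$, and the compensator over $\tE_n$ vanishes by assumption. So $u(\cdot,v)$ becomes a solution $u^n$ on $[0,t]$ of the equation with jump coefficient $\eta\one_{\tE\setminus\tE_n}$. By \eqref{eq:eig},
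\[
f(u^n(t))=e^{i\omega t}f(v)\quad\text{a.s.}
\]
The energy bounds for $u^n$ are uniform in $n$.

For $\eps>0$ take a Yamada--Watanabe function $\Phi\in C^2$, with $\Phi''$ bounded, $\Phi'(0)=0$, $|r|-\eps\le\Phi(r)\le|r|$ and $0\le\Phi''(r)\le\eps/|r|$. Apply the It\^o--L\'evy formula to $w(s)=u^n(s)-T_sv$ and use \eqref{eq:J}. We get
\[
\E\|w(t)\|_1\le\eps|D|+\eps\,\E\int_0^t\!\!\int_DG|\nabla w|\dd x\dd s+C\|\Phi''\|_\infty\int_{\tE\setminus\tE_n}\gamma^2\dd m .
\]
Letting $n\to\infty$ and then $\eps\to0$ shows that $\E\|u^n(t)-T_tv\|_1\to0$. Hence $f(T_tv)=e^{i\omega t}f(v)$ for all $t$. As $\omega\ne0$ and $f(v)\ne0$, this contradicts Proposition~\ref{prop:det}.\qed

\section{Examples: proof of Proposition \ref{prop:ex}}\label{sec:ex}
In both examples $\vec F=0$ and $\hh_n=0$. We write $[\lambda]=(-1)\vee(\lambda\wedge1)$.

\smallskip
\noindent{\it Proof of} (i). Choose balls $B_j=B(x_j,r_j)$, $j\ge0$, with $r_j\le1$ and with disjoint closures contained in $D$. Define
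\[
\tA(x,\lambda,\xi)=|\xi|^{p-2}\xi+[\lambda]\sum_{j\ge0}\one_{B_j}(x)\frac{x-x_j}{|x-x_j|},\qquad\varphi_{j,s}(x)=\Big(\frac{p-2}{p-1}\big(sr_j-|x-x_j|\big)^+\Big)^{\frac{p-1}{p-2}}
\]
for $s\in[0,1]$. Then $|\nabla\varphi_{j,s}|^{p-1}=\varphi_{j,s}\le1$, and so $\mathcal A(\pm\varphi_{j,s})=0$. Let $\mathtt O$ be a point, $m=\delta_1+\delta_{-1}$ and $\varphi=\varphi_{0,1}$, and set
\[
\eta(x,\lambda;\pm1)=\pm\tfrac12(x-x_0)_1\big(\varphi(x)-|\lambda|\big)^+ ,
\]
where $(x-x_0)_1$ is the first coordinate. All the stated hypotheses hold, with $\lambda^*=\frac12$.

Let $\iota$ be the reflection in the hyperplane $\{(x-x_0)_1=0\}$. Let $\mathcal O$ be the closed set of all $v\in L^1$ with $|v|\le\varphi$ and $v\circ\iota=-v$ on $B_0$. The functions $\pm\varphi$ are solutions, so the bound $|u|\le\varphi$ is preserved. For a solution obeying it, the flux and the noise vanish outside $B_0$, and $-u\circ\iota$, extended by zero, is again a solution. By uniqueness, $\mathcal O$ is preserved. Time averaging and the Krein--Milman theorem give an ergodic invariant measure $\mu$ carried by $\mathcal O$.

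If $\mu=\delta_v$, then $\eta(\cdot,v;1)=0$, that is, $|v|=\varphi$. So $v/\varphi\in W^{1,p}_{\rm loc}(B_0)$ takes only the values $\pm1$ and must be constant. This contradicts $v\circ\iota=-v$, so $\mu$ is not a Dirac mass.

For $\mathbf s\in[0,1]^{\mathbb N}$ let $\varphi_{\mathbf s}=\sum_{j\ge1}\varphi_{j,s_j}\in W_0^{1,p}$. Then $S_t(v+\varphi_{\mathbf s})=S_tv+\varphi_{\mathbf s}$ for $v\in\mathcal O$. The translates of $\mu$ by $\varphi_{\mathbf s}$ form the required family.

\smallskip
\noindent{\it Proof of} (ii). We may assume that $D$ contains a ball $B$ centred at the origin. Take $\eta=0$ and
\[
\tA(x,\lambda,\xi)=\big((|\xi|-1)^+\big)^{p-1}\frac\xi{|\xi|}-[\lambda]\one_B(x)\,(-x_2,x_1,0,\dots,0).
\]
This flux satisfies {\bf A.1} and is the $\xi$-gradient of a convex function. Let $\mathsf R_t$ be the rotation by the angle $t$ in the $(x_1,x_2)$-plane. Choose $v\in C_c^\infty(B)$, not invariant under these rotations, with $|v|\le1$ and $|\nabla v|\le1$. Then $u(t,v)=v\circ\mathsf R_{-t}$ is a non-constant periodic solution, so $P_t^*\delta_v$ does not converge. The same function remains a solution under any admissible noise whose coefficients vanish for $|\lambda|\le1$.\qed

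\end{document}
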